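\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,geometry}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\spec}{\operatorname{spec}}

\begin{document}

\begin{center}
\textbf{On the Principal Components of Covariance Matrices with Crowded Spikes}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
For $n$ Gaussian samples with covariance $\Sigma$, we compare the law of an entire sample eigenvector with that of a Gaussian vector of covariance $(s\Sigma+\lambda\Sigma^{-1}-rI)^{-1}$ conditioned to have length one, where $s,\lambda,r$ are random scalars. The expected relative entropy is bounded by an absolute constant, whatever the dimension, the sample size, the spectrum and the index. At regular points of the bulk, the total variation distance tends to zero as soon as the eigenvector spreads over a diverging number of population directions, however slowly. This determines the principal components attached to divergent spikes that are too numerous to be separated. For example, if the population eigenvalues are $k^{-\alpha}$ with $\alpha>1$, and $\sqrt n\ll\nu\ll n$, then the inner product of the $\nu$-th sample and population eigenvectors is asymptotically normal with variance $\alpha^2n/(\pi^2\nu^2)$.
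\end{abstract}

\tableofcontents

\section{Introduction}

Let $\Sigma\in\R^{N\times N}$ have eigenvalues $l_1\ge\dots\ge l_N$ and eigenvectors $u_k$, and let $\hat l_k,p_k$ be their counterparts for the sample covariance matrix of $n$ observations. A basic question in principal component analysis is the distribution of $p_\nu$. For fixed $N$, Gaussian data and a simple eigenvalue, Anderson~\cite{anderson} showed that the coordinates $\langle p_\nu,u_k\rangle$, $k\ne\nu$, are asymptotically independent and normal, with variances
\begin{equation}\label{anderson}
\frac1n\cdot\frac{l_kl_\nu}{(l_k-l_\nu)^2}.
\end{equation}

Much of the high-dimensional theory extends this perturbative picture. Paul~\cite{paul} treated finitely many spikes when $N$ is proportional to $n$, Wang and Fan~\cite{wangfan} let the spikes diverge, and Cai et al.~\cite{cai} let their number $M$ be $o(n^{1/6})$. Diaconu~\cite{diaconu}, whose paper is our starting point, allowed $M$ to be almost as large as $n$. She found that (\ref{anderson}) still governs the eigenvector of a spike separated from its neighbors by a constant factor. However, if the spikes are polynomially bounded, only $O(\log n)$ of them can be so separated. The relative perturbation bounds of Jirak and Wahl~\cite{jirak} tolerate smaller gaps, and for $l_k=k^{-\alpha}$ they reach $\nu\approx\sqrt n$ up to logarithms; see also Fleig~\cite{fleig} on the outliers of power-law models. Dinh et al.~\cite{dinh} remove the gaps inside a leading block of bounded size. When many more than $\sqrt n$ spikes have comparable sizes, the variances (\ref{anderson}) add up to much more than one, and perturbation theory no longer applies.

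Outside the perturbative range, the expected answer comes from physics. An eigenvector should be a Gaussian random wave (Berry~\cite{berry}) with a Lorentzian variance profile (Wigner~\cite{wigner}). For $N$ proportional to $n$, Ledoit and P\'ech\'e~\cite{ledoit} identified the profile on average over many eigenvectors, and Lin and Pan~\cite{linpan} studied individual overlaps. Asymptotic normality of finitely many projections is known for Wigner and white covariance matrices~\cite{bourgade}, for finitely many spikes~\cite{bkyy}, for regular population spectra in proportional dimension~\cite{ding}, and for deformed Wigner matrices~\cite{benigni}. These theorems allow non-Gaussian entries. They rely on strong local laws, and they require the eigenvector to spread over polynomially many directions.

In this paper we prove the random wave description for the \emph{whole} eigenvector of Gaussian data. Our first theorem holds for every $n,N,\Sigma,\nu$ and says that the description is correct up to bounded relative entropy. The second says that in the regular bulk it is asymptotically exact in total variation. The third applies this to crowded spikes and power laws, all the way down to the $\sqrt n$ threshold. We know of no earlier assumption-free comparison of this kind, and of no total variation theorem for a complete bulk eigenvector under a general covariance.

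\subsection{Model and Eigenvector Representation}\label{model}

Our standing assumptions are the following.

\medskip
\noindent A1. $n,N\ge2$, $\ \Sigma=\diag(l_1,\dots,l_N)$ with $l_1\ge\dots\ge l_N>0$, and $1\le\nu\le\min(n,N)$.

\noindent A2. $X=\Sigma^{1/2}Z$, where $Z\in\R^{N\times n}$ has i.i.d.\ standard normal entries.
\medskip

Taking $\Sigma$ diagonal costs no generality, and it makes $u_1,\dots,u_N$ the standard basis. We write $\hat l_\nu$ for the $\nu$-th largest eigenvalue of $XX^T/n$, and $p_\nu$ for its unit eigenvector, whose sign is chosen by a fair coin. The norms $\|\cdot\|$ and $\|\cdot\|_F$ are the operator (or Euclidean) and Frobenius norms.

For positive definite $C$, let $\B_C$ be the law of an $N(0,C)$ vector conditioned to have length one. This is the Bingham distribution~\cite{bingham}, with density proportional to $\exp(-v^TC^{-1}v/2)$ on the unit sphere. Given $\lambda,s>0$, there is a unique real $r$ for which
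\begin{equation}\label{profile}
C_{\lambda,s}=(s\Sigma+\lambda\Sigma^{-1}-rI)^{-1}=\diag(c_k),\qquad c_k=\frac{l_k}{Q(l_k)},\qquad Q(l)=sl^2-rl+\lambda,
\end{equation}
is positive definite with trace one. We denote the corresponding law by $\B_{\lambda,s}$. Let $\chi$ be a chi-square variable with $n+1$ degrees of freedom, independent of everything else, and set
\[\lambda_\nu=n\hat l_\nu,\qquad s_\nu=\frac{\chi}{p_\nu^T\Sigma p_\nu},\qquad C_\nu=C_{\lambda_\nu,s_\nu}.\]
Our object of study is the conditional law $\mathsf P_\nu$ of $p_\nu$ given $(\lambda_\nu,s_\nu)$.

All the proofs rest on an exact formula for this law. For a unit vector $v$ and a standard Gaussian matrix $Y\in\R^{N\times(n-1)}$, put
\[\Sigma_v=\Sigma-\frac{\Sigma vv^T\Sigma}{v^T\Sigma v},\qquad W_v=Y^T\Sigma_vY.\]
Let $\iota(W)$ be the number of eigenvalues of $W$ above $\lambda$, and define
\[J_\nu(\lambda,W)=|\det(\lambda-W)|\,\one\{\iota(W)=\nu-1\},\qquad F_\nu(\lambda,v)=v^T\Sigma v\cdot\E J_\nu(\lambda,W_v).\]
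Note that $F_j=0$ unless $1\le j\le\min(n,N)$.

\begin{prop}\label{prop}
There is a measure $\mathfrak m$ on $(0,\infty)^2$, not depending on $\nu$, such that for every Borel $\varphi\ge0$,
\begin{multline}\label{exact}
\E\,\varphi(\lambda_\nu,s_\nu,p_\nu,\spec X^TX)\\
=\int\mathfrak m(d\lambda,ds)\int\B_{\lambda,s}(dv)\;v^T\Sigma v\cdot\E\big[J_\nu(\lambda,W_v)\,\varphi(\lambda,s,v,\{\lambda\}\cup\spec W_v)\big].
\end{multline}
In particular, $(\lambda_\nu,s_\nu,p_\nu)$ has law $F_\nu(\lambda,v)\,\B_{\lambda,s}(dv)\,\mathfrak m(d\lambda,ds)$.
\end{prop}

To prove it, write $X=\sigma vy^T+X'$, where $\sigma>0$, $v$ and $y$ are unit vectors, $X'y=0$ and $v^TX'=0$. Put $\lambda=\sigma^2$ and regard $X'^TX'$ as an operator on $y^\perp$. Under the constraint $\iota(X'^TX')=\nu-1$, this parametrization covers almost every $X$ twice, once for each sign of $p_\nu$. Relative to $\R v\oplus v^\perp$ and $\R y\oplus y^\perp$, the four blocks of $dX$ are $d\sigma$, $\ \sigma\,dv-X'dy$, $\ \sigma\,dy-X'^Tdv$ and $dX'$. The Jacobian is therefore $\sigma^{N-n}|\det(\lambda-X'^TX')|$. Moreover,
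\[\tr(X^T\Sigma^{-1}X)=\lambda v^T\Sigma^{-1}v+\tr(X'^T\Sigma^{-1}X').\]
The compression of $\Sigma^{-1}$ to $v^\perp$ has determinant $v^T\Sigma v/\det\Sigma$, and its inverse is the restriction of $\Sigma_v$. Integration over $X'$ thus produces the expectation over $W_v$, multiplied by a constant not depending on $\nu$ and by
\[\lambda^{(N-n-1)/2}\,e^{-\lambda v^T\Sigma^{-1}v/2}\,(v^T\Sigma v)^{-(n-1)/2}\,d\lambda\,dv.\]
The conditional density of $s_\nu$ is a constant times $(v^T\Sigma v)^{(n+1)/2}s^{(n-1)/2}e^{-sv^T\Sigma v/2}$. Multiplying the two expressions gives (\ref{exact}).

This change of variables is classical. Exact densities for the leading eigenpair go back to Sugiyama~\cite{sugiyama}, and a related Kac--Rice formula appears in Fyodorov~\cite{fyodorov}. What is new is that the expected determinant can be controlled without being computed.

\section{Discussion of Results}

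The first theorem has no hypothesis beyond the model. We write $\mathrm{KL}$ for relative entropy, and $\|A\|_C=\|C^{1/2}AC^{1/2}\|_F$.

\begin{theorem}\label{th1}
There is an absolute constant $K$ such that the following hold under A1--A2.

(a) $\E\,\mathrm{KL}(\mathsf P_\nu\,\|\,\B_{C_\nu})\le K$.

(b) Let $0<\epsilon\le1$, and let $(\mathcal A_{\lambda,s})$ be a measurable family of subsets of the sphere with $\B_{\lambda,s}(\mathcal A_{\lambda,s})\le\epsilon$. Then
\[\PP(p_\nu\in\mathcal A_{\lambda_\nu,s_\nu})\le K\epsilon\log^2(e/\epsilon).\]

(c) For every symmetric matrix $A$, possibly depending on $(\lambda_\nu,s_\nu)$, and every $x\ge0$,
\[\PP\big(|p_\nu^TAp_\nu-\tr(AC_\nu)|>x\|A\|_{C_\nu}\big)\le Ke^{-x/K}.\]
\end{theorem}

The theorem applies equally to separated spikes, multiple spikes, spectral edges, critical windows and the bulk. In all these situations the shape of a principal component is described by the two-parameter family (\ref{profile}). By (b), every property that is typical for the conditioned Gaussian vector is typical for $p_\nu$. Part (c) is a Hanson--Wright inequality for an individual eigenvector, that is, a form of quantum unique ergodicity with no logarithmic or polynomial loss. For orientation, the choice $Q(l)=n(l-l_\nu)^2/l_\nu$ turns $c_k$ into (\ref{anderson}). In the crowded regime, this double root splits into a complex pair.

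\subsection{Convergence in Total Variation}

From now on $N,\Sigma,\nu$ may depend on $n$. For $w$ in the upper half-plane $\mathbb C^+$, define, with principal logarithms,
\[\psi(w)=w+\frac1n\sum_k\frac{wl_k}{w-l_k},\qquad\theta(w)=\frac1n\sum_k\frac{l_k^2}{|w-l_k|^2},\]
\[\mathcal L(w)=n\log w+\sum_k\Big[\log\Big(1-\frac{l_k}{w}\Big)+\frac{l_k}{w-l_k}\Big].\]
The relation $z=\psi(w)$ is the Marchenko--Pastur equation, and $\im\psi(w)=(1-\theta(w))\im w$. Hence the curve $\theta=1$ parametrizes the predicted bulk. On this curve, $\im\mathcal L(w)/\pi$ is the predicted number of eigenvalues above $\psi(w)$. Given $\omega=\omega_n\in\mathbb C^+$, put
\[\eta=\im\omega,\quad t=\frac{n\eta^2}{|\omega|^2},\quad\kappa=\frac1n\sum_k\frac{l_k^2\eta^2}{|l_k-\omega|^4},\quad\bar s=\sum_k\frac{l_k}{|l_k-\omega|^2},\quad\bar c_k=\frac{l_k}{\bar s\,|l_k-\omega|^2},\]
and $\bar C=\diag(\bar c_k)$. We assume that $\omega$ can be chosen so that

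\medskip
\noindent B1. $\theta(\omega)=1$ and $\nu=\im\mathcal L(\omega)/\pi+o(t)$,

\noindent B2. $t\to\infty$,

\noindent B3. $\kappa\ge\kappa_0$ for a fixed $\kappa_0>0$.
\medskip

Condition B1 says that $\psi(\omega)$ is the classical location of $\hat l_\nu$. Since $\re\psi'(\omega)=2\kappa$, B3 says that this location is a regular point of the bulk. Then $t$ measures how many population eigenvalues take part in $p_\nu$, and B2 asks only that this number diverge. There is no condition on $N/n$ or on $l_1/l_N$.

\begin{theorem}\label{th2}
Suppose A1--A2 and B1--B3 hold, and write $C_\nu=\diag(c_k)$. Then as $n\to\infty$:

(a) $\hat l_\nu=\psi(\omega)+o_p(\eta)$, and $\max_k|c_k/\bar c_k-1|\xrightarrow{p}0$.

(b) $\E\,d_{TV}(\mathsf P_\nu,\B_{C_\nu})\to0$.

(c) For all deterministic nonzero $a=a_n\in\R^N$ and all $x\in\R$,
\[\frac{\langle a,p_\nu\rangle}{\sqrt{a^T\bar Ca}}\Rightarrow N(0,1),\qquad\PP\Big(\max_k\frac{\langle p_\nu,u_k\rangle^2}{c_k}\le2\log N-\log\log N+x\Big)\to\exp\Big(-\frac{e^{-x/2}}{\sqrt\pi}\Big).\]
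\end{theorem}

Part (b) is the main assertion. It concerns a fixed index $\nu$ and all $N$ coordinates at once. Every limit theorem for the conditioned Gaussian vector therefore transfers to $p_\nu$, and (c) records two examples. The density of $\B_{\lambda,s}$ depends on $v$ only through $v^T\Sigma v$ and $v^T\Sigma^{-1}v$. So (b) also says that $p_\nu$ is asymptotically uniform, given $\hat l_\nu$ and these two Rayleigh quotients.

The usual proportional setting is a special case. Suppose $N\asymp n$ and $l_k\asymp1$, and that the $\nu$-th Marchenko--Pastur quantile and the density there are bounded below. Then $\eta\asymp|\omega|\asymp1$, so $t\asymp n$ and $\kappa\asymp1$.

\subsection{Crowded Spikes and Power Laws}

Suppose now that the population eigenvalues near $l_\nu$ have relative spacing about $1/d$.

\begin{theorem}\label{th3}
Suppose A1--A2 hold, $d/\sqrt n\to\infty$ and $d/n\to0$. Put $x_k=\frac nd(\frac{l_k}{l_\nu}-1)$, and assume that
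\begin{equation}\label{crowded}
\frac n{d^2}\,\#\{k:a\le x_k\le b\}\to b-a\quad(a<b),\qquad\lim_{R\to\infty}\limsup_{n\to\infty}\frac1n\sum_{|x_k|>R}\frac{l_k(l_k+l_\nu)}{(l_k-l_\nu)^2}=0.
\end{equation}
Then Theorem~\ref{th2} applies, and uniformly in $k$,
\begin{equation}\label{lorentz}
\bar c_k=\frac{1+o(1)}n\cdot\frac{l_kl_\nu}{(l_k-l_\nu)^2+(\pi d\,l_\nu/n)^2}.
\end{equation}
In particular, for every $x\in\R$,
\begin{equation}\label{limits}
\frac{\pi d}{\sqrt n}\,\langle p_\nu,u_\nu\rangle\Rightarrow N(0,1),\qquad\sum_{k\le\nu+x\pi d^2/n}\langle p_\nu,u_k\rangle^2\xrightarrow{p}\frac12+\frac{\arctan x}\pi.
\end{equation}
The hypotheses hold in each of the following cases.

(i) (Divergent spikes) $N=O(n)$, $\ l_k=Lf(k/M)$ for $k\le M$, and $l_k=1$ for $k>M$. Here $L\to\infty$, $\ \sqrt n\ll M\ll n$, $\ \nu/M\to y\in(0,1)$, and $f\in C^1[0,1]$ is positive with $f'<0$. One takes $d=Mf(y)/|f'(y)|$.

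(ii) (Power laws) $l_k=k^{-\alpha}$ with $\alpha>1$, $\ N\ge2\nu$, and $\sqrt n\ll\nu\ll n$. One takes $d=\nu/\alpha$.
\end{theorem}

Formula (\ref{lorentz}) is (\ref{anderson}) with its pole moved off the real axis. The condition $d/\sqrt n\to\infty$ cannot be weakened: without it, the first variable in (\ref{limits}) is bounded along a subsequence. Case (i) is the model of~\cite{diaconu} with Gaussian entries. It shows that, however large the spikes are, a typical spiked eigenvector is a random mixture of order $M^2/n$ population directions.

Two limitations should be stated. Gaussianity is essential to our proofs, and Theorem~\ref{th2}(b) is false for discrete entries. At spectral edges, and in the window $d\asymp\sqrt n$, we obtain only Theorem~\ref{th1}.

\section{Core Ideas Behind the Proofs}

By Proposition~\ref{prop}, $\mathsf P_\nu$ is a Bingham law tilted by the weight $F_\nu$. Although $F_\nu$ is the expectation of a large determinant, $v$ enters it only through a rank-one perturbation. The determinant, multiplied by $v^T\Sigma v$, is therefore a \emph{quadratic form} in $v$. All moments of a quadratic form under a Bingham law are comparable, with dimension-free constants. Interlacing removes the constraint on the index at the cost of a factor of three. This gives Theorem~\ref{th1}.

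For Theorem~\ref{th2} we must show that $F_\nu$ is nearly constant. Rotating $v$ is the same as rotating $\Sigma$ backwards. The gradient of $F_\nu$ is thus controlled by the sensitivity of the expected determinant to one population eigenvalue. A sensitivity of order $\sqrt n$ would allow relative fluctuations of order one, and we show that the sensitivity is $o(\sqrt n)$ when many sample eigenvalues lie near $\hat l_\nu$. This requires information on the spectrum only at a small fixed multiple of the width $\eta$, which is why no logarithm is lost.

Sections~\ref{sec4}, \ref{sec5} and \ref{sec6} prove the three theorems. They use three lemmas, stated and proved independently in Section~\ref{aux}. The appendix lists the standard inequalities we quote. Constants $K$ may change from line to line.

\section{Arbitrary Spectra: Proof of Theorem~\ref{th1}}\label{sec4}

Let $W=Y^T\Sigma Y$ and $b=Y^T\Sigma v$, so that $W_v=W-bb^T/(v^T\Sigma v)$. Then
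\[q_Y(v):=v^T\Sigma v\cdot\det(\lambda-W_v)=v^T\Sigma v\cdot\det(\lambda-W)+b^T\operatorname{adj}(\lambda-W)\,b\]
is a quadratic form in $v$. By interlacing, $\iota(W_v)\in\{\iota(W)-1,\iota(W)\}$. Hence
\[F_\nu\le\bar F:=\E\big[|q_Y(v)|\,\one\{\iota(W)\in\{\nu-1,\nu\}\}\big]\le F_{\nu-1}+F_\nu+F_{\nu+1}.\]
Put $f=\int F_\nu\,d\B_{\lambda,s}$ and $\bar f=\int\bar F\,d\B_{\lambda,s}$. The indicator in $\bar F$ does not involve $v$. Minkowski's inequality, Lemma~\ref{lem1}(a) and Proposition~\ref{prop} therefore give
\begin{equation}\label{moments}
\|F_\nu\|_{L^p(\B_{\lambda,s})}\le Kp^2\bar f\quad(p\ge1),\qquad\int\bar f\,d\mathfrak m\le3.
\end{equation}

The density of $\mathsf P_\nu$ with respect to $\B_{\lambda,s}$ is $F_\nu/f$. By Jensen's inequality,
\[\int F_\nu\log\frac{F_\nu}f\,d\B_{\lambda,s}\le2f\log\frac{\|F_\nu\|_{L^2}}f\le2\|F_\nu\|_{L^2}.\]
Integrating against $\mathfrak m$ proves (a). By H\"older's inequality and (\ref{moments}), the probability in (b) is at most $3Kp^2\epsilon^{1-1/p}$, and we take $p=\log(e/\epsilon)$. Part (c) follows from (b) and Lemma~\ref{lem1}(b).

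\section{Total Variation: Proof of Theorem~\ref{th2}}\label{sec5}

In this section constants may depend on $\kappa_0$. Write $E=\psi(\omega)$, which is real by B1. We shall use
\begin{equation}\label{basic}
\frac{l_k}{|l_k-\omega|}\le\frac{|\omega|}\eta=\sqrt{\frac nt},\qquad\|\bar C\|_F=\frac{\sqrt{n\kappa}}{\bar s\eta},\qquad\frac{\|\bar C\|}{\|\bar C\|_F}\le\frac1{\sqrt{\kappa t}}.
\end{equation}
The last bound follows from the first two, because $\bar c_k\le|\omega|/(\bar s\eta^2)$. We also have $t\le n$, and $t\le N$ by the first bound and $\theta(\omega)=1$.

\subsection{Stage I: Locating the Eigenvalue}

We have $\psi'(w)=1-\frac1n\sum_kl_k^2/(w-l_k)^2$. Since $\theta(\omega)=1$, this gives $\re\psi'(\omega)=2\kappa$, and $|\psi''|\le16/\eta$ on $|w-\omega|\le\eta/2$. So for some $\delta_0=\delta_0(\kappa_0)>0$, the function $\psi$ has an analytic inverse $w(z)$ on $|z-E|\le\delta_0\eta$, with $|w(z)-\omega|\le K|z-E|\le\eta/2$. As $\mathcal L'(w)=n\psi'(w)/w$, on this disc
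\begin{equation}\label{taylor}
\frac d{dz}\mathcal L(w(z))=\frac n{w(z)}=\frac n\omega+O\Big(\frac{t|z-E|}{\eta^2}\Big),\qquad\im\frac n\omega=-\frac t\eta.
\end{equation}
If $\im z=\delta\eta$ with $\delta>0$ fixed, then $1-\theta(w(z))=\im z/\im w(z)\ge\delta/2$. Hence Lemma~\ref{lem3} applies at $w(z)$.

For $0<\vartheta<\pi$, let $H(\vartheta)=(\vartheta-\sin\vartheta\cos\vartheta)/\pi$. Then
\begin{equation}\label{H}
|H(\vartheta)-\one\{\vartheta>\pi/2\}|\le K\sin^3\vartheta.
\end{equation}
Let $S^D=X^TX/n$ and $G=(z-S^D)^{-1}$. Summing (\ref{H}) over the arguments of the eigenvalues of $z-S^D$ gives
\[\pi\,\#\{\text{eigenvalues of }S^D\text{ above }\re z\}=\im\tr\log(z-S^D)-\im z\cdot\re\tr G+O(\im z\cdot|\im\tr G|).\]
Take $z=E+x\eta+ix^2\eta$, where $x\neq0$ is small and fixed. By Lemma~\ref{lem3}, (\ref{taylor}) and B1, the right-hand side equals
\[\pi\nu-tx+O(tx^2)+o_p(t).\]
Using both signs of $x$, and then letting $|x|$ decrease, we obtain $\hat l_\nu=E+o_p(\eta)$.

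\subsection{Stage II: Identifying the Profile}

Write $\lambda=\lambda_\nu$, $s=s_\nu$ and $v=p_\nu$, and let $Q$ be the random polynomial in (\ref{profile}). We apply Theorem~\ref{th1}(c) twice.

First take the real and imaginary parts of $A=Q(\Sigma)(\omega-\Sigma)^{-1}$. The entries of $AC_\nu$ are $l_k/(\omega-l_k)$. Hence $\tr(AC_\nu)=nE/\omega-n$ and $\|A\|_{C_\nu}^2=n$. Now use the identity
\[\frac{Q(l)}{\omega-l}=\frac{Q(\omega)}\omega\cdot\frac l{\omega-l}+\frac\lambda\omega-sl,\]
together with $s\,v^T\Sigma v=\chi=n+O_p(\sqrt n)$. By Stage I and B2,
\[\frac{Q(\omega)}\omega\sum_k\frac{l_kv_k^2}{\omega-l_k}=\frac{nE-\lambda}\omega+O_p(\sqrt n)=o_p\Big(\frac{n\eta}{|\omega|}\Big).\]
The imaginary part of the sum is $-\eta T$, where $T=\sum_kl_kv_k^2/|l_k-\omega|^2$. Therefore
\begin{equation}\label{QT}
|Q(\omega)|\,T=o_p(n).
\end{equation}

The polynomial $Q(l)-s(l-\omega)(l-\bar\omega)$ is real and affine, and it takes the value $Q(\omega)$ at $\omega$. For real $l$ it consequently equals $\im[Q(\omega)(l-\bar\omega)]/\eta$, so that
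\begin{equation}\label{affine}
\big|Q(l)-s|l-\omega|^2\big|\le|Q(\omega)|\,\frac{|l-\omega|^2}{\eta^2}.
\end{equation}
Next take $A=\diag(Q(l_k)l_k\eta^2/|l_k-\omega|^4)$. Then $\tr(AC_\nu)=n\kappa$, and $\|A\|^2_{C_\nu}\le n^2\kappa/t$ by (\ref{basic}). With (\ref{affine}), this yields
\[n\kappa(1+o_p(1))=v^TAv\le(s\eta^2+|Q(\omega)|)\,T.\]
Comparison with (\ref{QT}) gives $|Q(\omega)|/(s\eta^2)\xrightarrow{p}0$. By (\ref{affine}), $Q(l)=s|l-\omega|^2(1+o_p(1))$ uniformly in real $l$. Since $C_\nu$ and $\bar C$ both have trace one, part (a) follows.

\subsection{Stage III: Flatness of the Weight}

Fix a small $\delta>0$. Let $\mathcal G$ be the set of $(\lambda,s)$ such that $|\lambda/n-E|\le\delta\eta$ and $\bar C/2\preceq C_{\lambda,s}\preceq2\bar C$. By part (a) and Proposition~\ref{prop},
\begin{equation}\label{tv}
2\,\E\,d_{TV}(\mathsf P_\nu,\B_{C_\nu})=\int_{\mathcal G}d\mathfrak m\int|F_\nu-f|\,d\B_{\lambda,s}+o(1).
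\end{equation}
Fix $(\lambda,s)\in\mathcal G$ and write $C=C_{\lambda,s}$.

\medskip
\textit{1. From $v$ to $\Sigma$.} For a positive definite matrix $\Gamma$ of size $N-1$ with eigenvalues $\gamma_m$, let
\[\Phi(\Gamma)=\E J_\nu(\lambda,W),\qquad W=\sum_m\gamma_m\xi_m\xi_m^T,\]
where the $\xi_m$ are independent standard Gaussian vectors in $\R^{n-1}$. The function $\Phi$ is orthogonally invariant. It is smooth, being the integral of a fixed polynomially bounded function against a product of $N(0,\Gamma)$ densities. If the columns of $V$ form an orthonormal basis of $v^\perp$, then
\[F_\nu=v^T\Sigma v\cdot\Phi(\Gamma),\qquad\Gamma=(V^T\Sigma^{-1}V)^{-1},\]
and for this $\Gamma$ the matrix $W$ has the law of $W_v$.

This formula defines $F_\nu$ for nondiagonal $\Sigma$ as well, and it is invariant under $(v,\Sigma)\mapsto(Ov,O\Sigma O^T)$ for orthogonal $O$. Differentiating in $O$ gives
\[\Omega:=(\nabla_vF_\nu)v^T-v(\nabla_vF_\nu)^T=2\big[\Sigma-\omega,\ \Sigma^{-1/2}\mathcal D\,\Sigma^{-1/2}\big],\qquad\mathcal D:=\Sigma^{1/2}(\nabla_\Sigma F_\nu)\Sigma^{1/2}.\]
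On $\mathcal G$ we have $\|C^{1/2}(\Sigma-\omega)\Sigma^{-1/2}\|^2\le2/\bar s$ and $\|C^{1/2}\Sigma^{-1/2}\|^2\le2/(\bar s\eta^2)$. By (\ref{basic}),
\begin{equation}\label{omega}
\|C^{1/2}\Omega C^{1/2}\|\le\frac{8\|\mathcal D\|}{\bar s\eta}\le K\|C\|_F\frac{\|\mathcal D\|}{\sqrt n}.
\end{equation}
The matrix $U=\Sigma^{-1/2}V\Gamma^{1/2}$ is an isometry, and
\[\Gamma^{-1/2}\,d\Gamma\,\Gamma^{-1/2}=U^T\,\Sigma^{-1/2}\,d\Sigma\,\Sigma^{-1/2}\,U.\]
Since $\nabla\Phi$ is diagonal in an eigenbasis of $\Gamma$, the chain rule gives
\begin{equation}\label{chain}
\|\mathcal D\|\le v^T\Sigma v\,\Big(\Phi+\max_m|\gamma_m\partial_{\gamma_m}\Phi|\Big).
\end{equation}

\medskip
\textit{2. Sensitivity to one eigenvalue.} Let $W_m=W-\gamma_m\xi_m\xi_m^T$ and $G_m=(\lambda-W_m)^{-1}$. Then
\[\det(\lambda-W)=\det(\lambda-W_m)\,(1-\gamma_m\xi_m^TG_m\xi_m).\]
The index $\iota(W)$ changes only where this determinant vanishes. So $J_\nu(\lambda,W)$ is continuous and piecewise affine in $\gamma_m$, with integrable slope. Differentiating and using interlacing,
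\[|\gamma_m\partial_{\gamma_m}\Phi|\le\Phi+\E\big[|\det(\lambda-W_m)|\,\one\{\iota(W_m)\in\{\nu-2,\nu-1\}\}\big].\]
Put $R_m=1+|\tr G_m|/\|G_m\|_F$, which is at most $2\sqrt n$. By (GQ),
\[1\le R_m\big(|1-\gamma_m\tr G_m|+\gamma_m\|G_m\|_F\big)\le KR_m\,\E_{\xi_m}|1-\gamma_m\xi_m^TG_m\xi_m|.\]
Inserting this inequality and using interlacing once more, we obtain
\begin{equation}\label{sens}
|\gamma_m\partial_{\gamma_m}\Phi|\le K\sum_{|j-\nu|\le1}\E[R_mJ_j(\lambda,W)].
\end{equation}

\medskip
\textit{3. Crowding makes $R_m$ small.} Let $z=E+i\delta\eta$. Let $\mathcal E$ be the set of spectra $\{\mu_1,\dots,\mu_n\}$ with
\[\Big|\sum_i\frac1{z-\mu_i/n}-\frac n\omega\Big|\le\frac t{4\eta}.\]
For small $\delta$, Lemma~\ref{lem3} and (\ref{taylor}) give $\PP(\spec X^TX\in\mathcal E)\to1$.

Suppose $\{\lambda\}\cup\spec W\in\mathcal E$, and set $G(\zeta)=(\zeta-W_m/n)^{-1}$. By (R1), $\tr G(z)$ differs from the sum above by at most $2/(\delta\eta)=o(t/\eta)$. We also have $|n/\omega|=\sqrt{nt}/\eta$ and $\delta\eta\|G(z)\|_F^2=|\im\tr G(z)|$. Hence for large $n$,
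\[|\tr G(z)|\le\frac{2\sqrt{nt}}\eta,\qquad\frac t{2\delta\eta^2}\le\|G(z)\|_F^2\le\frac{2t}{\delta\eta^2}.\]
Since $|z-\lambda/n|\le2\delta\eta$, we have $\|G(\lambda/n)\|_F\ge\|G(z)\|_F/3$. The resolvent identity gives
\[|\tr G(\lambda/n)|\le|\tr G(z)|+2\delta\eta\,\|G(z)\|_F\,\|G(\lambda/n)\|_F.\]
As $G(\lambda/n)=nG_m$ and $t\le n$, it follows that $R_m\le K\sqrt{\delta n}$ for every $m$. Combining this with (\ref{chain}) and (\ref{sens}),
\begin{equation}\label{D}
\frac{\|\mathcal D\|}{\sqrt n}\le K\,v^T\Sigma v\sum_{|j-\nu|\le1}\E\Big[J_j(\lambda,W_v)\big(\sqrt\delta+\one\{\{\lambda\}\cup\spec W_v\notin\mathcal E\}\big)\Big].
\end{equation}

\medskip
\textit{4. Conclusion.} Apply Lemma~\ref{lem2}(b) to the inner integral in (\ref{tv}). By (\ref{basic}), its parameter satisfies $\varepsilon\le4/\sqrt{\kappa t}$ on $\mathcal G$. The first term in the lemma thus contributes $o(1)$, by (\ref{moments}). In the second term, insert (\ref{omega}) and (\ref{D}), and read (\ref{exact}) from right to left. The result is at most
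\[K\sum_{|j-\nu|\le1}\E\bigg[\frac{(p_j^TC_jp_j)^{1/2}}{\|C_j\|_F}\big(\sqrt\delta+\one\{\spec X^TX\notin\mathcal E\}\big)\bigg],\]
where indices outside $[1,\min(n,N)]$ are omitted. Theorem~\ref{th1}(c) with $A=C_j$ shows that $\E[p_j^TC_jp_j/\|C_j\|_F^2]\le K$. By the Cauchy--Schwarz inequality, (\ref{tv}) is at most $K\sqrt\delta+o(1)$. Letting $\delta\downarrow0$ proves (b).

\subsection{Proof of Part (c)}

Condition on $(\lambda_\nu,s_\nu)\in\mathcal G$. By part (b) and Lemma~\ref{lem2}(a), we may replace $p_\nu$ by $(I+\tau C)^{-1/2}g$. Here $g\sim N(0,C)$, $\ \tau\|C\|_F=O_p(1)$, and so $\tau\|C\|=o_p(1)$. For $\epsilon\le1/2$, integrating the derivative in $u$ gives
\[\E\sup_{|u|\,\|C\|\le\epsilon}\big|a^T(I+uC)^{-1/2}g-a^Tg\big|\le K\epsilon\sqrt{a^TCa}.\]
Together with part (a), this proves the first limit.

The normalized squared coordinates are $\zeta_k^2/(1+\tau c_k)$, where the $\zeta_k$ are i.i.d.\ standard normal, and $N\ge t\to\infty$. At most $\log^4N$ indices have $c_k>\|C\|_F/\log^2N$, and the maximum over them is $O_p(\log\log N)$. For the other indices, $\tau c_k\log N=o_p(1)$ uniformly. The second limit now follows from $\PP(\zeta_1^2>u)\sim\sqrt{2/(\pi u)}\,e^{-u/2}$.

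\section{Crowded Spikes: Proof of Theorem~\ref{th3}}\label{sec6}

Rescale so that $l_\nu=1$, and consider $w=e^{i\phi}$ with $\phi=\beta d/n$. Then
\begin{equation}\label{dist}
|w-l_k|^2=(l_k-1)^2+2l_k(1-\cos\phi).
\end{equation}
For bounded $x_k$, this equals $(d/n)^2(x_k^2+\beta^2+o(1))$. By (\ref{crowded}), $\theta(w)\to\int(x^2+\beta^2)^{-1}dx=\pi/\beta$ for each fixed $\beta>0$. The intermediate value theorem gives $\beta_n\to\pi$ for which $\omega=e^{i\phi}$ satisfies $\theta(\omega)=1$. The same computation yields
\[t\sim\frac{\pi^2d^2}n,\qquad\frac{\bar s}n\to1,\qquad\kappa\to\int\frac{\pi^2\,dx}{(x^2+\pi^2)^2}=\frac12.\]
This proves B2 and B3 and, with (\ref{dist}), formula (\ref{lorentz}).

To verify B1, let $\vartheta_k=\arg(1-l_k/\omega)$. Then
\[\sin\vartheta_k=\frac{l_k\sin\phi}{|\omega-l_k|},\qquad\cos\vartheta_k=\frac{1-l_k\cos\phi}{|\omega-l_k|}.\]
Using $\theta(\omega)=1$, we obtain
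\[\sum_k\sin^2\vartheta_k=t,\qquad\frac1\pi\im\mathcal L(\omega)=nH(\phi)+\sum_kH(\vartheta_k).\]
The first term is $O(t\phi)=o(t)$. We compare the sum with $\#\{k:x_k>0\}$, which equals $\nu+o(t)$ by (\ref{crowded}). For $|x_k|>R$ and large $n$, we have $\sin\vartheta_k\le K/R$, and $\vartheta_k>\pi/2$ exactly when $x_k>0$. By (\ref{H}), these indices contribute $O(t/R)$ to the difference. For $|x_k|\le R$, we have $\vartheta_k=\arg(-x_k+i\pi)+o(1)$. The function $H(\arg(-x+i\pi))-\one\{x>0\}$ is odd away from zero, so these indices contribute $o(t)$. Letting $R\to\infty$ gives B1.

The first limit in (\ref{limits}) is Theorem~\ref{th2}(c) with $a=u_\nu$. For the second, apply Theorem~\ref{th1}(c) to a coordinate projection. The fluctuation is $O_p(\|\bar C\|_F)=o_p(1)$, and the trace converges to the stated value by Theorem~\ref{th2}(a), (\ref{crowded}) and (\ref{lorentz}).

In both examples, $x_k=-(1+o(1))(k-\nu)n/d^2$ when $k-\nu=O(d^2/n)$. This gives the first condition in (\ref{crowded}). For the second, note that $|l_k/l_\nu-1|\asymp|k-\nu|/d$ for $k\le M$ in case (i), and for $\nu/2\le k\le2\nu$ in case (ii). These indices contribute $O(1/R)$. The remaining ones contribute $O(N/(nL))$ in case (i) and $O(\nu/n)$ in case (ii), and both quantities tend to zero.

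\section{Auxiliary Lemmas}\label{aux}

In the first two lemmas, $C=\diag(c_k)$ is any positive definite matrix of trace one, $\B=\B_C$, and the constants are absolute.

\begin{lemma}\label{lem1}
Let $q(v)=v^TAv$ with $A$ symmetric. For $p\ge1$ and $x\ge0$,
\[(a)\ \ \|q\|_{L^p(\B)}\le Kp^2\|q\|_{L^1(\B)},\qquad(b)\ \ \B\big(|q-\tr(AC)|>x\|A\|_C\big)\le Ke^{-x/K}.\]
\end{lemma}

\begin{lemma}\label{lem2}
Suppose $\varepsilon=\|C\|/\|C\|_F$ is below a small absolute constant. For $g\sim N(0,C)$, let $\tau>-1/\|C\|$ be the almost surely unique number such that $v(g)=(I+\tau C)^{-1/2}g$ has length one.

(a) The law of $v(g)$ is within $K\varepsilon$ of $\B$ in total variation, and $\PP(|\tau|\,\|C\|_F>R)\le K/R^2$ for $0<R\le1/(4\varepsilon)$.

(b) For smooth $F$ on the sphere and $\Omega=(\nabla F)v^T-v(\nabla F)^T$,
\[\int\Big|F-\int F\,d\B\Big|\,d\B\le K\varepsilon\|F\|_{L^2(\B)}+K\int\frac{(v^TCv)^{1/2}}{\|C\|_F^2}\,\|C^{1/2}\Omega C^{1/2}\|\,d\B.\]
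\end{lemma}

\begin{lemma}\label{lem3}
Assume A1--A2. Let $w=w_n\in\mathbb C^+$ satisfy $n(\im w)^2/|w|^2\to\infty$ and $\theta(w)\le1-\delta$ for a fixed $\delta>0$. Then for $z=\psi(w)$ and $S^D=X^TX/n$,
\[\tr(z-S^D)^{-1}=\frac nw+o_p\Big(\frac{\sqrt n}{|w|}\Big),\qquad\tr\log(z-S^D)=\mathcal L(w)+O_p(1).\]
\end{lemma}

\subsection{Proof of Lemma~\ref{lem1}}

Relabel the coordinates so that $c_1\ge c_2\ge\cdots$. Write $v=(v_1,v')$ and $\rho=1-\|v'\|^2=v_1^2$. Let $\mu$ be the probability measure on the unit ball of $\R^{N-1}$ with density proportional to $\exp(-\frac12\sum_{k\ge2}(c_k^{-1}-c_1^{-1})v_k^2)$. It is log-concave. Under $\B$, the law of $v'$ is proportional to $\rho^{-1/2}\mu$, and the sign of $v_1$ is fair and independent of $v'$.

Let $\hat\rho$ be $\rho$ divided by its median under $\mu$. Since $\rho$ is concave, Pr\'ekopa's theorem shows that $u\mapsto\mu(\hat\rho\ge u)$ is log-concave. This function equals $1$ at $0$ and $1/2$ at $1$. Hence $\mu(\hat\rho\le u)\le u$ for $u\le1$, and $\mu(\hat\rho\ge u)\le2^{-u}$ for $u\ge1$. Consequently
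\begin{equation}\label{rho}
K^{-1}\le\int\hat\rho^{\,a}\,d\mu\le K\qquad(-7/8\le a\le1).
\end{equation}

(a) On the sphere, $q=q_2(v')+v_1q_1(v')$, where $q_i$ has degree at most $i$. Put $\bar q=(q_2^2+\rho q_1^2)^{1/2}$. Then $|q|\le\sqrt2\,\bar q$, and the average of $|q|$ over the sign of $v_1$ is at least $\bar q/\sqrt2$. We apply H\"older's inequality with (\ref{rho}), then (CW) to the quartic $\bar q^2$, and then the Cauchy--Schwarz inequality with (\ref{rho}):
\[\|q\|_{L^p(\B)}\le K\|\bar q\|_{L^{3p}(\mu)}\le Kp^2\Big(\int\bar q^{1/2}d\mu\Big)^2\le Kp^2\int\bar q\,\hat\rho^{-1/2}d\mu\le Kp^2\|q\|_{L^1(\B)}.\]

(b) Let $C_*=\diag(c_1,c_1,c_1,c_1,c_2,\dots,c_N)$ and $\B_*=\B_{C_*}$. Under $\B_*$, the last $N-1$ coordinates $v'$ have law proportional to $\rho\mu$. Write $\hat\rho^{-1/2}=\hat\rho^{1/5}\hat\rho^{-7/10}$. H\"older's inequality and (\ref{rho}) then give, for events determined by $v'$,
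\begin{equation}\label{transfer}
\B(\mathcal A)\le K\,\B_*(\mathcal A)^{1/5}.
\end{equation}

Let $h_D$ denote the density of $\|g\|^2$ for $g\sim N(0,D)$. Grouping the entries of $C_*$ in fours shows that
\begin{equation}\label{cf}
|\hat h_{C_*}(u)|\le\prod_{j\ge0}(1+4c_{4j+1}^2u^2)^{-1}\le(1+\|C\|_F^2u^2)^{-1}.
\end{equation}
The modulus of the characteristic function decreases in each eigenvalue of $D$. Thus $h_D\le K/\|C\|_F$ whenever $D\succeq\frac23C_*$.

We also claim that $h_{C_*}(1)\ge1/(K\|C\|_F)$. With $b_k=c_k/\|C\|_F$, the number $\|C\|_Fh_{C_*}(1)$ is the density at zero of $b_1(\chi_4^2-1)+V$. Here $V=\sum_{k\ge2}b_k(\zeta_k^2-1)$, with independent standard normal $\zeta_k$. If the claim failed along a sequence, we could assume that $b_1\to b$ and that $V$ converges in law to a centered variable $V_\infty$. By (\ref{cf}), the densities at zero would converge to that of the limit. If $b=0$, the limit is $N(0,2)$. If $b>0$, its density at zero is positive because $\PP(V_\infty\le0)>0$. Both cases give a contradiction.

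As in Kume and Wood~\cite{kume}, polar coordinates show that the normalizing constant of $\B_D$ is proportional to $(\det D)^{1/2}h_D(1)$. Let $A_*$ be symmetric with $\|A_*\|_{C_*}\le1/2$, and put $D=(C_*^{-1}-A_*)^{-1}\succeq\frac23C_*$. Then
\[\int e^{v^TA_*v/2}d\B_*=\det(I-C_*^{1/2}A_*C_*^{1/2})^{-1/2}\,\frac{h_D(1)}{h_{C_*}(1)}\le Ke^{\tr(A_*C_*)/2}.\]
By Markov's inequality, (b) holds for the pair $(\B_*,C_*)$.

Finally, normalize $\|A\|_C=1$. Let $a$ be the off-diagonal part of the first column of $A$, and let $A',C'$ be the lower right blocks. Then
\[|q-\tr(AC)|\le1+2\rho/c_1+c_1(a^Tv')^2+|v'^TA'v'-\tr(A'C')|.\]
Under $\B_*$, the quadratic forms $\rho/c_1$ and $c_1(a^Tv')^2$ have bounded $C_*$-norm and bounded trace against $C_*$, and the last form has $C_*$-norm at most one. Each term therefore has an exponential tail under $\B_*$. Inequality (\ref{transfer}) completes the proof.

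\subsection{Proof of Lemma~\ref{lem2}}

For $|u|\,\|C\|\le1/4$, the variable $\sum_kg_k^2/(1+uc_k)$ has variance at most $K\|C\|_F^2$. Its mean differs from one by at least $|u|\,\|C\|_F^2/2$, in the direction opposite to the sign of $u$. The variable decreases in $u$, so Chebyshev's inequality gives the tail bound for $\tau$.

Put $C^\tau=C(I+\tau C)^{-1}$. The map $(\tau,v)\mapsto g$ has Jacobian $\frac12\det(I+\tau C)^{1/2}\,v^TC^\tau v$. Hence the law of $(\tau,v(g))$ is
\begin{equation}\label{joint}
\frac1{\mathcal Z}\cdot\frac{v^TC^\tau v}{\|C\|_F^2}\;\varpi(\tau)\,d\tau\,\B(dv),\qquad\varpi(\tau)\propto e^{-\tau/2}\prod_k(1+\tau c_k)^{1/2},
\end{equation}
where $\varpi$ is a probability density and $\mathcal Z$ is a constant. The density $\varpi$ is log-concave, and its mode is zero because $\tr C=1$. Also $(\log\varpi)''\asymp-\|C\|_F^2$ on $|\tau|\,\|C\|_F\le1$. It follows that $\varpi(\tau)\le K\|C\|_Fe^{-|\tau|\|C\|_F/K}$, and so $\int|\tau|\,\|C\|\,\varpi\,d\tau\le K\varepsilon$.

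Let $\beta(\tau)\in[0,1]$ equal one for $|\tau|\,\|C\|\le1/4$ and zero for $|\tau|\,\|C\|\ge1/2$, with $|\beta'|\le K\|C\|$. Let $h$ be the density with respect to $\B$ of the measure $\E[\beta(\tau);v(g)\in\cdot\,]$. On the support of $\beta$ we have $v^TC^\tau v=(1+O(|\tau|\,\|C\|))\,v^TCv$. By Lemma~\ref{lem1}(b), $v^TCv/\|C\|_F^2$ is within $K\varepsilon$ of one in $L^2(\B)$. Thus $\|\mathcal Zh-1\|_{L^2(\B)}\le K\varepsilon$. The tail bound gives $\int h\,d\B=\E\beta=1-O(\varepsilon^2)$. Therefore
\[\mathcal Z=1+O(\varepsilon),\qquad\|h-1\|_{L^2(\B)}\le K\varepsilon,\]
which proves (a).

For (b), let $\tilde F(g)=\beta(\tau)F(v(g))$, a Lipschitz function of $g$, and put $e=\E\tilde F$. Then $|e|\le K\|F\|_{L^2(\B)}$, and
\[\int|F-e|\,d\B\le\E[\beta\,|F-e|]+K\varepsilon\|F\|_{L^2(\B)}\le\E|\tilde F-e|+K\varepsilon\|F\|_{L^2(\B)}.\]
By (GP), the last expectation is at most $K\,\E\|C^{1/2}\nabla_g\tilde F\|$. Implicit differentiation of $\|v(g)\|=1$ gives
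\[\|C^{1/2}\nabla_g\tau\|=\frac2{(v^TC^\tau v)^{1/2}},\qquad C^{1/2}\nabla_gF(v(g))=\frac{(C^\tau)^{1/2}\,\Omega\,C^\tau v}{v^TC^\tau v}.\]
Hence $\nabla_g\tilde F$ vanishes off the support of $\beta$, and on that support
\[\|C^{1/2}\nabla_g\tilde F\|\le K\,\frac{\|C\|\,|F|+\|C^{1/2}\Omega C^{1/2}\|}{(v^TCv)^{1/2}}.\]
Integrate against (\ref{joint}), using the Cauchy--Schwarz inequality for the first term. This gives the bound in (b) with $e$ in place of $\int F\,d\B$. Replacing $e$ by the mean costs at most a factor of two.

\subsection{Proof of Lemma~\ref{lem3}}

We add the rows of $Z$ one at a time and move the spectral parameter to compensate. The device comes from the barrier method of~\cite{bss} and the characteristics of~\cite{vsw}. Constants may depend on $\delta$.

Rescale so that $|w|=1$. In this proof only, $\eta=\im w$ and $t=n\eta^2$. Put
\[b_k=\frac{wl_k}{w-l_k},\qquad\theta_k=\frac{|b_k|^2}n.\]
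Then $\sum_k\theta_k\le1-\delta$, $\ \theta_k\le1/t$ and $\im b_k=-n\eta\theta_k$. With $\xi_i\in\R^n$ the rows of $Z$, define
\[z_k=w+\frac1n\sum_{i\le k}b_i,\qquad S_k=\frac1n\sum_{i\le k}l_i\xi_i\xi_i^T,\qquad e_k=\frac1{\sqrt n}\Big(\tr(z_k-S_k)^{-1}-\frac nw\Big).\]
We have $\im z_k\ge\delta\eta$, $\ z_N=z$, $\ S_N=S^D$ and $e_0=0$. Stop the process the first time $|e_k|>1$.

Consider a step with $|e_{k-1}|\le1$. Then $|\im\tr(z_{k-1}-S_{k-1})^{-1}|\le2n\eta$, and $|z_k-z_{k-1}|\le\eta/t$. So for all $\zeta$ on the segment $[z_{k-1},z_k]$,
\begin{equation}\label{res}
\|(\zeta-S_{k-1})^{-1}\|_F^2\le Kn,\qquad\|(\zeta-S_{k-1})^{-1}\|\le K/\eta.
\end{equation}
Let $G=(z_k-S_{k-1})^{-1}$, $\ q_i=\xi_k^TG^i\xi_k/n$ and $y=b_k(q_1-1/w)$. Write $\E_k$ for expectation over $\xi_k$. By (GQ) and (\ref{res}), with norms taken under $\E_k$,
\[\E_ky=\frac{b_ke_{k-1}}{\sqrt n}+O(\theta_k),\qquad\|y\|_{L^4}\le K\sqrt{\theta_k},\qquad|\E_kq_2|\le K,\qquad\|q_2-\E_kq_2\|_{L^4}\le\frac K{\sqrt t}.\]
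The probability that $|y|>1/2$ at some step up to the stopping time is at most $K\sum_k\theta_k^2\le K/t$. We work outside this event. The Sherman--Morrison formula and a Taylor expansion in the spectral parameter give
\[e_k-e_{k-1}=\frac{b_k}{\sqrt n}\Big(\frac{q_2}{1-y}-\E_kq_2\Big)+O\Big(\frac{\theta_k}{\sqrt t}\Big)=\Delta_k+O(\theta_k|e_{k-1}|+r_k),\]
where
\[\Delta_k=\frac{b_k}{\sqrt n}\big[q_2-\E_kq_2+(y-\E_ky)\E_kq_2\big],\qquad r_k=\sqrt{\theta_k}\big(|y|\,|q_2-\E_kq_2|+|y|^2\big)+\frac{\theta_k}{\sqrt t}.\]
The $\Delta_k$ are martingale differences with $\E_k|\Delta_k|^2\le K\theta_k/t$, and $\E_kr_k\le K\theta_k/\sqrt t$. By the inequalities of Doob, Markov and Gr\"onwall, the stopped process satisfies $\max_k|e_k|=O_p(t^{-1/2})$. With probability tending to one it is therefore never stopped, and the first claim follows.

For the second claim, let $L_k=\tr\log(z_k-S_k)$. By (\ref{res}) and the matrix determinant lemma,
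\[L_k-L_{k-1}=b_k\E_kq_1+\log(1-l_kq_1)+O(\theta_k).\]
The branch is the principal one, because $1-lq_1\in\mathbb C^+$ for all $0<l\le l_k$. Now $1-l_kq_1=(1-l_k/w)(1-y)$ with $1-l_k/w\in\mathbb C^+$, and $b_k\E_kq_1=b_k/w+\E_ky$. Hence
\[L_k-L_{k-1}=\log\Big(1-\frac{l_k}w\Big)+\frac{l_k}{w-l_k}-(y-\E_ky)+O(|y|^2+\theta_k).\]
Since $\E_k|y|^2\le K\theta_k$, the martingale terms and the error terms both sum to $O_p(1)$. As $L_0=n\log w$, the lemma is proved.

\appendix
\section{Standard Inequalities}

\noindent\textbf{(CW)} (Carbery and Wright~\cite{cw}, Theorem 7.) There is an absolute $K$ such that, for every log-concave probability measure $\mu$, every polynomial $P$ of degree at most $m$, and every $p\ge1$,
\[\Big(\int|P|^{p/m}d\mu\Big)^{1/p}\le Kp\int|P|^{1/m}d\mu.\]

\noindent\textbf{(GQ)} For a standard Gaussian vector $\xi$, a symmetric matrix $A$ and a scalar $a$, the $L^1$, $L^2$ and $L^4$ norms of $a+\xi^TAx$ at $x=\xi$ are each within absolute constant factors of $|a+\tr A|+\|A\|_F$. This follows from the variance formula and (CW), applied to real and imaginary parts if necessary.

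\medskip
\noindent\textbf{(GP)} (Pisier~\cite{pisier}.) For Lipschitz $F$ and $g\sim N(0,C)$,
\[\E|F(g)-\E F(g)|\le\sqrt{\pi/2}\;\E\|C^{1/2}\nabla F(g)\|.\]

\noindent\textbf{(R1)} (Silverstein and Bai~\cite{sb}, Lemma 2.6.) If real symmetric matrices $A,A'$ differ by a matrix of rank one and $z\in\mathbb C^+$, then $|\tr(z-A)^{-1}-\tr(z-A')^{-1}|\le1/\im z$.

\end{document}
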